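# Limits of Tensor Spectral Co-clustering: Conductance, Spectrum, and Mixing of the Super-Spacey Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor spectral co-clustering reduces a symmetric non-negative tensor with $m\ge3$ modes to a Markov chain and searches that chain for a cut of small biased conductance. We ask how small this quantity can be. Let $\alpha$ be the probability of not teleporting and let $b=\alpha(m-1)$. We show that biased conductance has a positive lower bound, independent of the data, exactly when $b>1$. At the published value $\alpha=0.8$, the best bound for three modes is $\sqrt3/8$. For symmetrized four-mode rectangular tensors it is $13/32$, which exceeds the published stopping threshold of $0.4$.

For $b>1$ we also describe the spectrum. Over all tensors and all positive solutions of the stationary equation, stable or not, the nontrivial eigenvalues fill exactly the open disc of radius $b^{-1/2}$. A chain on $n$ states mixes from a typical start within $\log_b\log n+O(1)$ steps. For fixed $r>1/b$ it has $O(\log^2 n)$ eigenvalues of modulus at least $r$, whereas for $r<1/b$ their number can be a power of $n$.

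## 1. INTRODUCTION

Spectral clustering rests on a correspondence between clusters in data and bottlenecks in a random walk. A graph with well-separated groups has cuts of conductance near zero, an eigenvalue near one for each group, and a walk that mixes slowly.

Wu, Benson, and Gleich carried this approach over to higher-order data with General Tensor Spectral Co-clustering (GTSC) [14]. Their method symmetrizes a tensor, computes a stationary distribution $x$ of the super-spacey random surfer, and contracts the tensor against $x$ to obtain a Markov chain $\tilde P$. It then sweeps an eigenvector of $\tilde P$ for a set of small *biased conductance*. A cluster of moderate size is split only if this value is at most a threshold $\phi^*$. Their experiments use $\alpha=0.8$ and $\phi^*=0.35$ or $0.4$.

These thresholds are large by the standards of graph clustering, and a simple example suggests why. Take a three-mode tensor made of two disjoint all-ones blocks of equal size, with $x$ uniform. Half of the time, the state that the surfer recalls lies in the other block. The transition is then undefined, and the resulting jump changes blocks with probability $1/2$. So this perfect partition has biased conductance $1/4$.

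Here we ask whether any tensor does much better and, more generally, how pronounced a bottleneck $\tilde P$ can have. Symmetry prevents the surfer from distinguishing its current state from the states that it recalls at random. We show that this fact and stationarity restrict the cuts, the eigenvalues, and the mixing time of $\tilde P$. We make the following contributions, for symmetric tensors with $m\ge3$ modes and $b=\alpha(m-1)$.

- We show that the infimum of biased conductance is positive exactly when $b>1$. We compute it for $m=3$, for $m=4$ with $\alpha\ge2/3$, and for every $m$ with $\alpha=1$ (Section 3.1).
- We show that the infimum for four-mode rectangular data with $\alpha\ge0.8$ is $13/32$, so that the test with $\phi^*=0.4$ never succeeds (Section 3.2).
- For $b>1$, we determine the set of possible eigenvalues and prove mixing from a typical start in $\log_b\log n+O(1)$ steps (Sections 4.1 and 4.2).
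- For $b>1$, we show that the largest possible number of eigenvalues of modulus at least $r$ drops from polynomial to polylogarithmic in $n$ as $r$ crosses $1/b$ (Section 4.3).

We never assume that $\tilde P$ is reversible or that $x$ is unique. Our sharpness statements range over all positive solutions $x$, including unstable ones.

## 2. THE SUPER-SPACEY CHAIN

We first recall the objects from [14]. We then give the identity behind our bounds and the lemma behind our examples.

### 2.1 Preliminaries and Notation

Fix $m\ge3$ and $\alpha\in(0,1]$, and set
$$d=m-1,\qquad b=\alpha d,\qquad \gamma=(1-\alpha)/\alpha .$$
Positive constants $c,C$ may depend on $m$, $\alpha$, and other fixed real or complex parameters, but not on the tensor or its dimension. The all-ones vector is $\mathbf e$.

Let $T$ be a symmetric non-negative $m$-mode tensor of dimension $n\ge2$. Form $P$ by scaling each non-zero column $T_{:,j_1,\dots,j_d}$ to have sum one. Write
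$$P[x]_{ij}=\sum_{j_2,\dots,j_d}P_{i,j,j_2,\dots,j_d}\,x_{j_2}\cdots x_{j_d},\qquad Px^d=P[x]x .$$
For a probability vector $v$, the stationary equation is
$$x=\alpha Px^d+\alpha(1-\|Px^d\|_1)x+(1-\alpha)v. \tag{1}$$
An *instance* is a triple $(T,v,x)$ in which $x$ is a positive probability vector solving (1). Positivity is automatic when $\alpha<1$ and $v>0$. The instance is *uniform* if $v=\mathbf e/n$. Its chain is
$$\tilde P=P[x]+x(\mathbf e^T-\mathbf e^TP[x]).$$

Let $(X_t)$ follow the chain with $X_0\sim x$. The biased conductance of a non-empty proper subset $S$ is $\phi(S)=\max\{\phi_1,\phi_2\}$, where
$$\phi_1=\Pr(X_1\notin S\mid X_0\in S),\qquad \phi_2=\Pr(X_1\in S\mid X_0\notin S).$$
As specified in Section 3.4 of [14], it is measured on $\tilde P$. The *nontrivial* eigenvalues of a chain are those of its restriction to vectors with sum zero. We count them with algebraic multiplicity.

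### 2.2 Parents and Children

A *rule* is a non-negative $m$-mode tensor $R$ that has column sums one and is symmetric in its last $d$ indices. A *system* $(R,v,x)$ consists of a rule and probability vectors $v$ and $x>0$ with
$$x=\alpha Rx^d+(1-\alpha)v .$$
Its chain is $Q=R[x]$, and we define $X_t$ and $\phi$ as before. Filling the zero columns of $P$ with $x$ turns an instance into a system with $Q=\tilde P$. Bounds for systems therefore apply to instances.

Consider the following experiment. Draw independent *parents* $Y_1,\dots,Y_d\sim x$, and draw $Z$ from the column $R_{:,Y_1,\dots,Y_d}$. Toss an independent coin $B\in\{0,1\}$ with mean $\alpha$. The *child* $W$ equals $Z$ if $B=1$ and is a fresh sample from $v$ otherwise. Then $W\sim x$, and each pair $(Y_a,Z)$ has the law of $(X_0,X_1)$.

Let $L=\operatorname{diag}(x)^{-1}Q\operatorname{diag}(x)$, acting on functions of the state. Means and norms $\|g\|_p$ of functions are taken under $x$. The nontrivial eigenvalues of $Q$ are the eigenvalues of $L$ on mean-zero functions.

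**Observation 1.** *In every system and for every function $g$,*
$$b\,(Lg)(W)=\mathbb E\Big[B\sum_{a=1}^d g(Y_a)\,\Big|\,W\Big]. \tag{2}$$
*If $g$ has mean zero, then $\|Lg\|_2\le b^{-1/2}\|g\|_2$.*

*Proof.* For each $a$ we have $\mathbb E[B\,g(Y_a)1_{W=i}]=\alpha x_i(Lg)(i)$. Summing over $a$ gives (2). If $g$ has mean zero, then $B\sum_a g(Y_a)$ has second absolute moment $b\|g\|_2^2$, and conditioning cannot increase it. ∎

### 2.3 From Rules to Symmetric Tensors

A rule has less symmetry than GTSC requires, and a system may teleport non-uniformly. The next lemma shows that neither difference affects the extremal questions that we study.

**Lemma 2.1.** *Let $(R,v,x)$ be a system with chain $Q$, and let $0<\delta<1$. There is a uniform instance $(T,\mathbf e/n,x')$ with $n\le(C/(\delta\min_i x_i))^C$, together with a map from its states onto those of the system, whose $0/1$ matrix $\Pi$ satisfies*
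$$\Pi x'=x,\qquad \Pi\tilde P=\big((1-\delta)Q+\delta u\mathbf e^T\big)\Pi$$
*for some probability vector $u$. Here $C$ depends only on $m$ and $\alpha$.*

(The proof is in Appendix A.)

In particular, the preimage of a set $S$ has biased conductance within $\delta$ of $\phi(S)$. Also, $\Pi$ maps sum-zero vectors onto sum-zero vectors. So each nontrivial eigenvalue $\lambda$ of $Q$ gives an eigenvalue $(1-\delta)\lambda$ of $\tilde P$ with at least the same multiplicity.

## 3. A FLOOR FOR BIASED CONDUCTANCE

### 3.1 Square Tensors

Let $\Phi_m(\alpha)$ be the infimum of $\phi(S)$ over all instances and all sets. By Lemma 2.1, the infimum is the same over uniform instances and over systems.

**Theorem 3.1.**

(a) *If $b\le1$, then $\Phi_m(\alpha)=0$. If $b>1$, then $\frac12(1-b^{-1/2})\le\Phi_m(\alpha)\le\Phi_m(1)$.*

(b) *$\Phi_m(1)=\frac12-2^{-d}\binom{d-1}{\lfloor d/2\rfloor}$.*

(c) *For $\alpha>1/2$, $\Phi_3(\alpha)=\frac18\big(1-4\gamma+\sqrt{1+8\gamma}\big)$. In particular, $\Phi_3(0.8)=\sqrt3/8$.*

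(d) *For $\alpha\ge2/3$, $\Phi_4(\alpha)=1/4$.*

*Proof.* Let $s=x(S)$. Passing to the complement if needed, assume $s\le1/2$. Let $K\sim\mathrm{Bin}(d,s)$ count the parents in $S$, and let $q_k=\Pr(Z\in S\mid K=k)$. Symmetry gives $1-\phi_1=\mathbb E[q_KK]/(ds)$, and stationarity gives $\mathbb Eq_K\le s/\alpha$. For $\theta\ge0$ we have $q_KK\le\theta q_K+(K-\theta)_+$, and so
$$1-\phi_1\le\frac\theta b+\frac{\mathbb E(K-\theta)_+}{ds}. \tag{3}$$

(b) Take $\theta=d/2$. As a function of $s$, $\mathbb E(K-d/2)_+$ is the Bernstein polynomial of a convex function. It is therefore convex, and it vanishes at $0$. Hence the right side of (3) is largest at $s=1/2$. The identity $(k-\frac d2)\binom dk=\frac d2\big[\binom{d-1}{k-1}-\binom{d-1}{k}\big]$ telescopes and gives the stated value as a lower bound. It is attained by the two-state majority rule with fair tie-breaking and $v=x=(\frac12,\frac12)$.

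(a) The majority example is a system for every $\alpha$, which gives the upper bound. For $g=1_S-s$ we have $\mathbb E[g\,Lg]=s(1-s)(1-\phi_1-\phi_2)$. Observation 1 then gives $\phi_1+\phi_2\ge1-b^{-1/2}$.

If $b\le1$, use two states with $x=(s,1-s)$, $q_0=0$, and $q_k=1$ for $k\ge1$. Then $x\ge\alpha Rx^d$, so a suitable $v$ exists. Here $\phi_1=0$, and $\phi_2\to0$ as $s\to0$.

(c) We have $\phi_1\ge(1-s)(1-q_1)$ and $\phi_2\ge sq_1$, so $s\phi_1+(1-s)\phi_2\ge s(1-s)$. Together with (3) at $\theta=1$, this gives
$$\phi(S)\ge\max\{s(1-s),\ (1-\gamma-s)/2\}.$$
On $(0,1/2]$ the first term increases and the second decreases. They agree at $\sigma=(3-\sqrt{1+8\gamma})/4$, and $\sigma(1-\sigma)$ is the stated value.

For equality, take two states with $s=\sigma$ and $(q_0,q_1,q_2)=(0,1-\sigma,1)$. Then $\mathbb Eq_K=\sigma/\alpha$, so teleporting to the state outside $S$ gives a system. It has $\phi_1=\phi_2=\sigma(1-\sigma)$.

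(d) The upper bound follows from (a) and (b). If $s\le1/4$, then (3) at $\theta=1$ gives $1-\phi_1\le1/b+s\le3/4$. If $s\ge1/4$, we use
$$\phi_1\ge(1-s)^2(1-q_1)+2s(1-s)(1-q_2),\qquad \phi_2\ge2s(1-s)q_1+s^2q_2 .$$
These imply $(1+s)\phi(S)\ge2s\phi_1+(1-s)\phi_2\ge s(1-s)(2-s)$. Finally, on $[1/4,1/2]$,
$$4s(1-s)(2-s)-(1+s)=(2s-1)(2s^2-5s+1)\ge0. \qquad ∎$$

For three modes and $\alpha=0.8$, every set is thus within a factor $8/\sqrt3<5$ of optimal. The Cheeger guarantee $\phi(S)\le4\sqrt{\phi_{opt}}$, which motivates the sweep cut in [14], holds for every set because its right side exceeds one.

### 3.2 Rectangular Tensors

GTSC handles a rectangular tensor by giving each mode its own block of indices and symmetrizing [13]. Every non-zero entry then has one index in each block. This forces many columns to vanish and raises the floor.

**Theorem 3.2.** *Let $\alpha\ge4/5$, and let $T$ be the symmetrization of a four-mode rectangular tensor, with one block per mode. In every instance $(T,v,x)$, every set has $\phi(S)\ge13/32$. The constant is best possible, even for uniform instances.*

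(The proof is in Appendix B.)

The block structure passes to the sub-tensors created by the recursion. Since $13/32>0.4$, GTSC with $\alpha=0.8$ and $\phi^*=0.4$ splits such a tensor only when its size rule forces a split.

## 4. SPECTRUM AND MIXING

We now turn from single cuts to the whole chain. Throughout this section we assume $b>1$.

### 4.1 Location of the Eigenvalues

**Theorem 4.1.** *Let $b>1$.*

(a) *Every nontrivial eigenvalue of a system satisfies $|\lambda|<b^{-1/2}$.*

(b) *Fix a complex $\lambda$ with $|\lambda|<b^{-1/2}$. For every $k\ge1$, there is a uniform instance with $n\le\exp(Ck)$ in which $\lambda$ has multiplicity at least $k$.*

(c) *If $0<\lambda<1/b$, the instance in (b) can be chosen with $n\le Ck^C$.*

*The constant $C$ does not depend on $k$.*

*Proof of (a).* Observation 1 gives $|\lambda|\le b^{-1/2}$. Suppose that equality holds, with eigenfunction $g$. Then the conditioning in (2) loses no variance, so $B\sum_ag(Y_a)=b\lambda g(W)$ almost surely. With positive probability, $B=1$ and all parents equal one maximizer of $|g|$. This gives $d\le\sqrt b$, which is false. ∎

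(Parts (b) and (c) are proved in Appendix C.)

### 4.2 Mixing from a Typical Start

A constant spectral gap suggests a mixing time of order $\log n$. From a start drawn from $x$, the chain is exponentially faster than that. Write $I$ for mutual information and $H(x)\le\log n$ for entropy.

**Theorem 4.2.** *In every system with $b>1$,*
$$I(X_0;X_t)\le b^{-t}H(x).$$
*The chain has a unique stationary distribution $\pi$, and*
$$\sum_jx_j\big\|(Q^t)_{:,j}-\pi\big\|_1\le b^{-t/2}\big(\sqrt{2\log n}+C\big).$$

*Proof.* Take the complete $d$-ary tree of depth $t$. Give its leaves independent states $Y_\ell\sim x$. Working toward the root, give each other vertex a state by the experiment of Section 2.2, using its own coin. The root state $W$ has law $x$. Let $\mathcal B$ be the collection of all coins.

Call a leaf *connected* if the $t$ coins on its path to the root all equal one. This has probability $\alpha^t$. Given that $\ell$ is connected, the states feeding into its path are independent samples from $x$, so $(Y_\ell,W)$ has the law of $(X_0,X_t)$. The coins are independent of the leaf states, and hence $I(Y_\ell;W,\mathcal B)\ge\alpha^tI(X_0;X_t)$. Mutual information is superadditive over independent variables, so
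$$b^tI(X_0;X_t)\le\sum_\ell I(Y_\ell;W,\mathcal B)\le I\big((Y_\ell)_\ell;W\mid\mathcal B\big)\le H(x).$$

Pinsker's inequality now bounds the average $\ell_1$ distance from $(Q^t)_{:,j}$ to $Q^tx$ by $\sqrt{2b^{-t}\log n}$. Since $0\le Qx\le x/\alpha$, the mean-zero function $L1-1$ is bounded by $1/\alpha$. Observation 1 gives $\|Q^{t+1}x-Q^tx\|_1\le b^{-t/2}/\alpha$. Thus $Q^tx$ is within $Cb^{-t/2}$ of a stationary distribution $\pi$, which is unique by Theorem 4.1(a). ∎

### 4.3 The Number of Large Eigenvalues

The next lemma shows that many large eigenvalues force the chain to remember its start. Its proof shows that functions in the corresponding invariant subspace have exponential tails in a suitable norm, with constants that do not depend on $n$.

**Lemma 4.3.** *Fix $1/b<\rho<r<b^{-1/2}$. If a system has $k$ nontrivial eigenvalues of modulus at least $r$, then for all $t\ge0$,*
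$$\rho^t\sqrt k\le C\big(1+I(X_0;X_t)\big),$$
*where $C$ depends only on $m,\alpha,\rho,r$.*

(The proof is in Appendix D.)

**Theorem 4.4.** *Fix $1/b<r<b^{-1/2}$ and $\kappa>2\log_b(1/r)$. Every system has at most $C(1+H(x))^\kappa$ nontrivial eigenvalues of modulus at least $r$.*

*Proof.* Choose $\rho\in(1/b,r)$ with $2\log_b(1/\rho)\le\kappa$, and let $t=\lceil\log_b(1+H(x))\rceil$. Theorem 4.2 gives $I(X_0;X_t)\le1$. Lemma 4.3 then gives $k\le C\rho^{-2t}\le C'(1+H(x))^\kappa$. ∎

The exponent $2\log_b(1/r)$ lies strictly between $1$ and $2$, so the count is $O(\log^2n)$. By Theorem 4.1, the count can be as large as $c\log n$ in this range, and as large as $n^c$ when $r<1/b$. So $1/b$ is the exact location of the transition.

Lemma 4.3 also shows that the information bound in Theorem 4.2 has the right time scale. Fix $\varepsilon\in(0,1)$, take $\rho<r$ close enough to $b^{-1/2}$, and use the instances of Theorem 4.1(b) with $\lambda=r$. At $t=\lfloor(1-\varepsilon)\log_b\log n\rfloor$ we have $\rho^{2t}k\to\infty$, and hence $I(X_0;X_t)\to\infty$.

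The value $1/b$ also has a dynamical meaning. On sum-zero vectors, the Jacobian of the right side of (1) is
$$b\tilde P+\alpha(1-\|Px^d\|_1)\,\mathrm{Id}.$$
A real nontrivial eigenvalue above $1/b$ therefore makes $x$ linearly unstable for the fixed-point iteration of [14]. The same connection gives a result on multilinear PageRank [7] that needs no symmetry.

**Corollary 4.5.** *Let $b>1$, let $R$ be any non-negative $m$-mode tensor with column sums one, and let $x$ be a positive probability vector fixed by $x\mapsto\alpha Rx^d+(1-\alpha)v$. On sum-zero vectors, the Jacobian at $x$ has spectral radius less than $\sqrt b$. For each fixed $\varepsilon>0$, it has $O(\log^2n)$ eigenvalues of modulus at least $1+\varepsilon$.*

*Proof.* Averaging $R$ over permutations of its last $d$ indices leaves the map unchanged and produces a system. The Jacobian is then $bQ$, and Theorems 4.1(a) and 4.4 apply. ∎

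## 5. RELATED WORK

The chain $\tilde P$ and biased conductance come from [14], which builds on the Tensor Spectral Clustering method of Benson, Gleich, and Leskovec [2]. That method fills zero columns with a fixed distribution, so our bounds for systems also apply to its chain when the tensor is symmetric. Its authors recover ordinary spectral clustering from the tensor $T_{ijk}=A_{ij}$, which shows that no floor exists without symmetry.

Theory for spacey walks and multilinear PageRank has centered on uniqueness and convergence [3, 6, 7]. The closest tools are the ergodicity coefficients of Fasino and Tudisco [6], which give the exact $\ell_1$ Lipschitz constant of a quadratic stochastic map. In the worst case this bounds the eigenvalues of the Jacobian by $2\alpha$. At positive fixed points, Corollary 4.5 gives $\sqrt{2\alpha}$, which is optimal by Theorem 4.1. We know of no earlier bound on the number of large eigenvalues in this setting. Theorem 4.1 is a dimension-free counterpart of Karpelevich's description of the eigenvalues of stochastic matrices [9].

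Several ingredients are classical. The square root in Observation 1 appears in the slope bound of Moore and Shannon for two states [10] and in the maximal correlation of partial sums [4]. The extremal role of majority is familiar from the analysis of Boolean functions [11]. The tree in Section 4.2 is a recursive tree process [1]. Crossover systems converge in time logarithmic in the string length [12], a precedent for the $\log\log n$ scale, and the tags in Appendix A are a form of crossover. The registers in Appendix C adapt a device for turning a many-step comparison into a one-step comparison, known from entanglement catalysis [5]. Appendix D combines a two-norm argument in the style of [8] with a standard Lyapunov norm.

## 6. CONCLUSION

When $\alpha(m-1)>1$, the chain used by GTSC has no narrow bottleneck, however well separated the data are. A biased conductance should therefore be compared with a floor that depends on the number of modes, on $\alpha$, and on whether the tensor is rectangular. The same holds for the stopping threshold. Our results do not say that the eigenvector orders the indices poorly, and they are consistent with the recovery results reported in [14].

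Two questions remain open. We have not computed the floor for general $m$ and $\alpha$, or for rectangular tensors beyond Theorem 3.2. We also do not know whether the bound in Theorem 4.4 can be lowered to $O(\log n)$.

## APPENDIX

## A. PROOF OF LEMMA 2.1

**Uniform teleportation.** Let $x_*=\min_ix_i$, $v^\delta=(1-\delta)v+\delta x$, and $N=\lceil2/(\alpha\delta x_*)\rceil$. Round $v^\delta$ to a probability vector $w$ with entries $w_i=N_i/N$, where the $N_i$ are integers and $|w_i-v_i^\delta|\le1/N$. Then every $N_i\ge1$. The vector
$$u=x+\frac{1-\alpha}{\alpha\delta}(v^\delta-w)$$
has sum one and entries at least $x_*/2$.

Replace each column $y$ of $R$ by $(1-\delta)y+\delta u$. Direct substitution shows that $x$ is stationary for this rule with teleportation vector $w$. Now split each state $i$ into $N_i$ identical copies that share its probability equally. This gives a system $(\hat R,\mathbf e/N,\hat x)$ on $N$ *labels*. All entries of $\hat R$ are at least $\eta=\delta x_*/(2N)$.

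**Full symmetry.** Let $M=\lceil d^3/\eta\rceil$, and call the elements of $\{1,\dots,M\}^d$ *tags*. A tuple of tags $\tau^1,\dots,\tau^d$ is *generic* if no two agree in any coordinate. Independent uniform tags fail to be generic with probability $\varepsilon\le d\binom d2/M\le\eta/2$. A generic tuple has $d!$ *offspring*, namely the tags $(\tau_1^{\sigma(1)},\dots,\tau_d^{\sigma(d)})$ for permutations $\sigma$.

The new states are the $n=NM^d$ pairs of a label and a tag. Let $x'$ be the product of $\hat x$ and the uniform law on tags. Let $\mathcal K$ be the compact convex set of rules on labels whose entries are all at least $\eta/2$.

For $A\in\mathcal K$, define a tensor $T^A$ as follows. An entry equals $A_{i,j_1,\dots,j_d}$ if its indices can be ordered as $(i,\tau),(j_1,\tau^1),\dots,(j_d,\tau^d)$, with $\tau$ an offspring of the generic tuple $\tau^1,\dots,\tau^d$. All other entries are zero. Since $d\ge2$, the offspring is the only one of these $m$ tags that agrees somewhere with each of the others. So $T^A$ is well defined and symmetric.

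Normalize the columns of $T^A$ and fill its zero columns with $x'$. If the input tags are generic, none of them can play the role of the offspring. The output label is then distributed according to $A$. Let $F(A)$ be the rule on labels obtained when the input tags are uniform, conditioned on not being generic. The zero pattern of $T^A$ does not depend on $A$, so $F$ is continuous.

The map
$$A\mapsto\frac{\hat R-\varepsilon F(A)}{1-\varepsilon}$$
sends $\mathcal K$ into itself, and by Brouwer's theorem it has a fixed point $A$. Take $T=T^A$. With uniform input tags, the output label now follows exactly $(1-\varepsilon)A+\varepsilon F(A)=\hat R$.

Permuting the symbols separately in each tag coordinate preserves $T$ and $x'$, and these permutations act transitively on tags. Both sides of (1) at $x'$ are invariant under them and have label marginal $\hat x$. So $x'$ solves (1) with uniform teleportation. By the same invariance, the law of the next label under $\tilde P$ does not depend on the current tag. It is therefore given by $\hat R[\hat x]$. Forgetting tags and merging copies defines $\Pi$, and the bound on $n$ follows from the choices of $N$ and $M$. ∎

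## B. PROOF OF THEOREM 3.2

Let $s=x(S)\le1/2$, and let $K$ count the parents in $S$. Let $\mathcal D$ be the event that the three parents lie in distinct blocks, and let $D_k=\Pr(\mathcal D\mid K=k)$. Set
$$\xi=\Pr(Z\in S\mid Y_1,Y_2,Y_3)-s .$$
Then $-s\le\xi\le1-s$. Off $\mathcal D$ the column of $T$ is zero, so $\xi=0$. Stationarity gives $\mathbb E\xi\le\gamma s\le s/4$, and symmetry gives
$$1-\phi_1=s+\frac{\mathbb E[\xi K]}{3s},\qquad 1-\phi_1-\phi_2=\frac{\mathbb E[\xi(K-3s)]}{3s(1-s)}. \tag{4}$$

Let $p$ and $p'$ be the laws of the block of a sample from $x$, conditioned on $S$ and on its complement respectively. By Maclaurin's inequality, three independent samples from one law on four blocks are distinct with probability at most $3/8$. Applying this to $p$, $p'$, and their mixtures gives
$$D_0,D_3\le\tfrac38,\qquad \sum_k\tbinom3k\theta^kD_k\le\tfrac38(1+\theta)^3\quad(\theta\ge0). \tag{5}$$
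Suppose that a law gives mass $1-y$ to block $l$. The same inequality on the other three blocks gives
$$\Pr(\text{two samples are distinct and avoid }l)\le\tfrac23y^2,\qquad \Pr(\text{three samples are distinct})\le2y^2-\tfrac{16}9y^3. \tag{6}$$
In particular, $D_2\le2/3$.

**The case $s\le1/3$.** Write $\xi K=\xi+\xi(K-1)$ in (4). The bounds above give
$$1-\phi_1\le\tfrac1{12}+\big[s+\tfrac18(1-s)^3\big]+\tfrac23s(1-s)^2+\tfrac14s^2(1-s).$$
Each of the four terms is non-decreasing on $[0,1/3]$. Their sum at $1/3$ is $185/324<19/32$.

**The case $1/3\le s\le1/2$.** Use $\xi\ge-s$ for $K\le1$ and $\xi\le1-s$ for $K\ge2$. Then (4) gives $1-\phi_1-\phi_2\le s(1-s)G(s)$, where $G$ is the affine function
$$G(\sigma)=(1-\sigma)D_0+(3\sigma-1)D_1+(2-3\sigma)D_2+\sigma D_3 .$$
It suffices to show $s(1-s)G(s)\le3/16$. By (5),
$$G(\tfrac12)=\tfrac16(D_0+3D_1+3D_2+D_3)+\tfrac13(D_0+D_3)\le\tfrac34,$$
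$$G(\tfrac49)=\tfrac1{18}(D_0+6D_1+12D_2+8D_3)+\tfrac12D_0\le\tfrac34 .$$
This settles $s\ge4/9$. We prove below that
$$G(\tfrac13)=\tfrac23D_0+D_2+\tfrac13D_3\le\tfrac{29}{36}. \tag{7}$$
For $s\in[1/3,4/9]$, put $y=1-2s$. Interpolation gives $G(s)\le\frac34+\frac{9y-1}{36}$. This is at most $\frac34(1+y^2)$, because $27y^2-9y+1>0$. Since $s(1-s)=(1-y^2)/4$, the required bound follows.

**Proof of (7).** First suppose that some $p'_l\ge3/4$. Then (6) gives $D_0\le7/72$. Next apply (6) to $p$, with the block that maximizes the first probability in (6). This gives $D_2+\frac13D_3\le\frac43y^2-\frac{16}{27}y^3\le\frac{20}{27}$. Together these bounds give (7).

Otherwise, set $u_l=p_l-\frac14\in[-\frac14,\frac34]$ and $z_l=p'_l-\frac14\in[-\frac14,\frac12]$. Inclusion–exclusion gives
$$D_0=\tfrac38+\sum_l\big(2z_l^3-\tfrac32z_l^2\big),\qquad D_3=\tfrac38+\sum_l\big(2u_l^3-\tfrac32u_l^2\big),$$
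$$D_2=\tfrac38+\sum_l\big(2u_l^2z_l-u_lz_l-\tfrac12u_l^2\big).$$
Hence $G(\frac13)=\frac34+\sum_lh(u_l,z_l)$, where
$$h(u,z)=-(1-\tfrac43z)z^2-uz-(1-2z-\tfrac23u)u^2 .$$
There are three cases.

- If $u,z\ge0$, then $h\le u\,[\frac23u^2-(1-2z)u-z]\le0$. The bracket is convex in $u$ and non-positive at $u=0$ and $u=3/4$.
- If $z\le1/4$ and one of $u,z$ is negative, then $h\le-\frac23z^2-uz-\frac12u^2\le0$.
- If $u<0$ and $z>1/4$, then $h\le z(\frac43z^2-z+\frac14)\le\frac1{24}$.

The last case requires $p'_l>1/2$, so it occurs for at most one $l$. Thus $G(\frac13)\le\frac34+\frac1{24}<\frac{29}{36}$.

**Sharpness.** Take the $2\times2\times2\times2$ tensor whose entry is $M^{|k-2|}$ when exactly $k$ of its indices equal $1$. The symmetries of its symmetrization act transitively on the eight states, so $x=v=\mathbf e/8$ solves (1). Let $S$ contain index $1$ from each mode. Then $s=1/2$, $\phi_1=\phi_2$, and every $D_k=3/8$. As $M\to\infty$, we have $\xi\to\frac12\operatorname{sign}(K-\frac32)$ on $\mathcal D$. By (4), $\phi(S)\to13/32$. ∎

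## C. PROOF OF THEOREM 4.1(b) AND (c)

**Part (c).** Use the states $0,1,\dots,k+1$ and teleport to $0$. The rule copies a uniformly chosen non-zero parent, and outputs $0$ if there is none. Since $b>1$, the equation $p=\alpha(1-(1-p)^d)$ has a root $p\in(0,1]$. Spreading mass $p$ uniformly over the non-zero states gives a system, where we drop state $0$ if $p=1$.

Let $g$ have mean zero and vanish at $0$. The parents that are not copied contribute zero to the right side of (2), so $bLg=g$. Thus $1/b$ has multiplicity at least $k$. Now apply Lemma 2.1 with $\delta=1-b\lambda$.

**Part (b).** For $\lambda=0$, use the all-ones tensor of dimension $k+1$. Otherwise, fix $\delta>0$ so small that $\mu=b\lambda/(1-\delta)$ satisfies $|\mu|<\sqrt b$. By Lemma 2.1, it suffices to build a system with $\min_ix_i\ge\exp(-Ck)$ in which $\mu/b$ has multiplicity at least $k$. The system will collect random signs for $h$ generations and then take a majority.

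*Parameters.* Let $G_h$ be the number of connected leaves in the depth-$h$ tree of Section 4.2. This is a branching process with mean offspring $b>1$ and finite variance, so $\mathbb EG_h=b^h$ and $\mathbb EG_h^2\le Cb^{2h}$. By the Paley–Zygmund inequality, there is $c_0>0$ with $\Pr(G_h\ge b^h/2)\ge2c_0$ for all $h$.

Take an odd integer $N\in[c_0b^h/8,\,c_0b^h/4]$. Let $\beta\ge\sqrt{N/3}$ be the expected absolute value of a sum of $N$ independent signs. Fix $h$ so large that
$$\Pr\big(\mathrm{Bin}(\lceil b^h/2\rceil,c_0)\ge N\big)\ge\tfrac12,\qquad \beta\ge\sqrt2\,|\mu|^h. \tag{8}$$
The convex hull of $\{\pm1,\pm\mathrm i\}$ contains the disc of radius $1/\sqrt2$. So there is a random variable $\omega\in\{\pm1,\pm\mathrm i\}$ with $\beta\,\mathbb E\omega=\mu^h$.

*The rule.* A *word* is an element of $\{\pm1\pm\mathrm i\}^k$. A state is a list of *registers* $(U_0,\dots,U_{h-1})$, where $U_j$ is a multiset of at most $d^j$ words. Teleportation empties all registers.

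Given $d$ parents, let $U'_j$ be the multiset union of their registers $U_{j-1}$, for $1\le j\le h$. If $|U'_h|<N$, let $U'_0$ be empty. Otherwise, select $N$ words of $U'_h$ uniformly without replacement. Form a word $w$ by taking the majority in each of the $2k$ sign positions, and set $U'_0=\{\bar\omega w\}$ with a fresh copy of $\omega$. The output is $(U'_0,\dots,U'_{h-1})$.

*A stationary law.* Call a law *balanced* if, given the register sizes, all words are independent and uniform. The map $x\mapsto\alpha Rx^d+(1-\alpha)v$ preserves balance and acts monotonically on the law of the size vector. Start from the balanced law with all registers full. The size laws then decrease stochastically, so the iterates converge to a balanced stationary law $x$.

Let $p_l$ be the probability that $U_0$ is non-empty after $lh$ iterations. Then $p_0=1$ and $p_{l+1}=\Pr(\mathrm{Bin}(G_h,p_l)\ge N)$. By (8) and induction, $p_l\ge c_0$ for all $l$. So $U_0$ is non-empty with positive probability under $x$.

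Restrict the rule to the support of $x$ to get a system. The size law does not depend on $k$, and a state holds at most $d^h$ words. Hence $\min_ix_i\ge\exp(-Ck)$.

*Eigenfunctions.* Write $\Sigma(U)\in\mathbb C^k$ for the sum of the words in $U$, and define $g=\sum_{j=0}^{h-1}\mu^{-j}\Sigma(U_j)$. Then
$$\sum_ag(Y_a)=\mu\sum_{j=1}^h\mu^{-j}\Sigma(U'_j).$$
Condition on $B=1$, on the register sizes of the parents, and on $U'_1,\dots,U'_{h-1}$. The words of $U'_h$ remain independent and uniform.

If $|U'_h|\ge N$, then $\mathbb E[\Sigma(U'_h)\mid w,\omega]=\beta w=\beta\omega\,\Sigma(U'_0)$. Since $w$ is uniform, $U'_0$ is independent of $\omega$. Therefore
$$\mathbb E[\Sigma(U'_h)\mid U'_0]=\mu^h\,\Sigma(U'_0).$$
This also holds when $|U'_h|<N$, as both sides are zero. Finally, $g(W)=0$ when $B=0$. Equation (2) now gives $bLg=\mu g$. The $k$ coordinates of $g$ have mean zero and are non-zero and orthogonal, so $\mu/b$ has multiplicity at least $k$. ∎

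## D. PROOF OF LEMMA 4.3

Assume $k\ge1$. Let $V$ be the real $k$-dimensional $L$-invariant space of mean-zero functions that belongs to the eigenvalues of modulus at least $r$. On $V$, define $A=\rho L^{-1}$. Its spectral radius is at most $\rho/r<1$, so
$$|g|_*^2=\sum_{j\ge0}\|A^jg\|_2^2$$
defines a Euclidean norm on $V$. It satisfies
$$\|g\|_2^2=|g|_*^2-|Ag|_*^2. \tag{9}$$

Let $\mu=b\rho>1$, and fix an integer $p\ge2$ with $\mu^p\ge d\,4^d$. For $g\in V$, put $g_j=\mu^{-j}A^jg$, so that $g_j=bLg_{j+1}$. Let $\psi$ be even and convex with $\psi(0)=0$. By (2) and Jensen's inequality,
$$\mathbb E\psi(g_j)\le\mathbb E\,\psi\Big(\sum_{a=1}^d|g_{j+1}(Y_a)|\Big). \tag{10}$$

**Step 1: one high moment.** Let $M=\sup_j\|A^jg\|_p$, which is finite because $A^jg\to0$. For non-negative numbers $y_a$,
$$\Big(\sum_ay_a\Big)^p\le\sum_ay_a^p+d^p\sum_{a\ne a'}y_a^{p-1}y_{a'} .$$
Indeed, each mixed monomial is at most the $(p-1)$st power of the largest $y_a$ times the second largest. With $\psi(y)=|y|^p$, inequality (10) and independence give
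$$\|g_j\|_p^p\le d\|g_{j+1}\|_p^p+d^{p+2}\|g_{j+1}\|_p^{p-1}\|g_{j+1}\|_2 .$$
Multiply by $\mu^{(j+1)p}$ and take the supremum over $j$. We get $\mu^pM^p\le dM^p+d^{p+2}M^{p-1}|g|_*$, and hence $M\le d^{p+2}|g|_*$.

**Step 2: an exponential moment.** Let $\eta=d^{-p-2}$. We claim that
$$\mathbb E\exp|g|\le4\qquad\text{for all }g\in V\text{ with }|g|_*\le\eta. \tag{11}$$
By Step 1, $\|g_j\|_p\le\mu^{-j}$. Let $\psi(y)=\sum_{i\ge p}|y|^i/i!$ and $E_j=\mathbb E\psi(g_j)$. We show that $E_j\le\mu^{-jp}$ by downward induction on $j$. For all large $j$ we have $\|g_j\|_\infty\le1$, so $\psi(g_j)\le|g_j|^p$ and the bound holds.

Assume the bound at $j+1$, and let $w_i=\mathbb E|g_{j+1}|^i/i!$. For $i<p$ we have $w_i\le\mu^{-(j+1)i}/i!$, and so $\sum_{i\ge0}w_i\le3+E_{j+1}\le4$. By (10),
$$E_j\le\sum_{i_1+\dots+i_d\ge p}w_{i_1}\cdots w_{i_d}.$$
The terms with some $i_a\ge p$ sum to at most $d\,4^{d-1}E_{j+1}$. The other terms sum to at most $3^d\mu^{-(j+1)p}$. Thus $E_j\le d\,4^d\mu^{-(j+1)p}\le\mu^{-jp}$. At $j=0$ we obtain $\mathbb E\exp|g|\le3+E_0\le4$.

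**Step 3: comparing the two norms on average.** Let $f_1,\dots,f_k$ be an orthonormal basis of $V$ for $|\cdot|_*$, and define
$$F(i)=\Big(\sum_lf_l(i)^2\Big)^{1/2}=\max\{g(i):g\in V,\ |g|_*\le1\}.$$
Let $\sigma_1,\dots,\sigma_k$ be the singular values of $A$ in this basis. By (9), each is at most $1$. The operator $L$ commutes with $A$ and contracts $\|\cdot\|_2$ on $V$, so it also contracts $|\cdot|_*$. Since $LA=\rho\,\mathrm{Id}$, each $\sigma_l$ is at least $\rho$. Their product is $|\det A|\le(\rho/r)^k$.

Using (9) and the inequality $1-y\ge y\log(1/y)$,
$$\mathbb EF^2=\sum_l(1-\sigma_l^2)\ge\rho^2\sum_l\log\sigma_l^{-2}\ge2\rho^2k\log(r/\rho).$$
By (11), $\|f_l\|_4\le C$ for every $l$, and so $\mathbb EF^4\le Ck^2$. Hölder's inequality now gives
$$\mathbb EF\ge\frac{(\mathbb EF^2)^{3/2}}{(\mathbb EF^4)^{1/2}}\ge c\sqrt k .$$

**Step 4: a test function.** For each state $i$, choose $h_i\in V$ with $|h_i|_*\le1$ and $h_i(i)=F(i)$. Define $\Psi(j,i)=\eta\,(A^th_i)(j)$. For every function $g$ we have $\mathbb E[g(X_0)1_{X_t=i}]=x_i(L^tg)(i)$. Therefore
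$$\mathbb E\Psi(X_0,X_t)=\eta\sum_ix_i(L^tA^th_i)(i)=\eta\rho^t\,\mathbb EF .$$
Since $|A^th_i|_*\le1$, (11) shows that $\exp\Psi$ has mean at most $4$ under the product of the laws of $X_0$ and $X_t$. The variational (Donsker–Varadhan) inequality for relative entropy gives
$$\eta\rho^t\,\mathbb EF\le I(X_0;X_t)+\log4 .$$
Combining this with Step 3 proves the lemma. ∎
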